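# Principal components analysis for mixtures with more components than concentration vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimators for mixtures with varying concentrations usually need at least as many concentration vectors as components. For principal components analysis this requirement can be replaced by a geometric one. We consider $R$ groups of observations whose known concentration vectors are independent and uniform on the simplex. The $M$ components are centered, and their covariance matrices are a common multiple of the unit matrix plus positive semidefinite matrices with unknown ranges $V_m\subseteq\mathbb R^d$. Let $L=\max_U\sum_m\dim(V_m\cap U)/\dim U$. If $R\ge C\ell(L+\ell^2)$, where $\ell$ is logarithmic in $Md$, then with high probability a semidefinite program recovers all the covariance matrices from those of the groups. If $R<L$, local identification fails for all concentrations. For $s$-dimensional subspaces in general position, $Ms/d\le L\le\lceil Ms/d\rceil$. For sub-Gaussian components, $R\le M$, and $R$ and the group size not too small, a polynomial-time estimator attains the minimax rates up to logarithmic factors on classes of approximately low-rank covariance differences. Under additional overlap, spectral gap and sample size conditions, asymptotic confidence intervals for eigenvalues are obtained.

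**Keywords** Finite mixture model, principal components, mixture with varying concentrations, growing number of components, identifiability, semidefinite programming, minimax rate

**2010 MSC** 62H25, 62G20, 60B20

## 1 Introduction

Principal components (PC) analysis summarizes a distribution by the leading eigenvalues and eigenvectors of its covariance matrix. In a heterogeneous population every subpopulation has PCs of its own. They can be estimated nonparametrically if the sample is a mixture with varying concentrations (MVC), that is, if each subject has known probabilities of belonging to the $M$ subpopulations [16]. Sugakova and Maiboroda [18] proved asymptotic normality of such estimators for fixed $M$ and fixed dimension $d$. They asked what happens when these numbers grow, and expected nonparametric rates for growing $M$.

The first obstacle is identifiability. The minimax weights of [16, 18] invert the Gram matrix of the concentrations, so the sample must contain $M$ linearly independent concentration vectors. The same rank condition appears in recent work on unknown concentrations [14]. But concentrations are often known only for regions or other groups, and the number $R$ of groups need not grow with $M$.

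In this paper we show that the required number of groups depends on the overlap of the principal subspaces rather than on $M$. We take centered components and independent concentration vectors uniform on the simplex, the design of the simulations in [18]. Write the covariance matrices as $\mathbf C_m=\sigma^2I+\Sigma_m$, where $\Sigma_m$ is positive semidefinite with range $V_m$. This is the structure used in probabilistic PC mixtures [19], but normality is not assumed. Define the *overlap number*

$$L=\max_{U\ne\{0\}}\frac{\sum_{m=1}^M\dim(V_m\cap U)}{\dim U},\tag{1}$$

where $U$ runs over the subspaces of $\mathbb R^d$.

The main result, Theorem 1, states that $R$ of order $L\log(Md)+\log^3(Md)$ suffices with high probability to recover all the $\mathbf C_m$ from the covariance matrices of the groups. No condition is placed on the angles between the subspaces or on the nonzero eigenvalues. By Theorem 2, fewer than $L$ groups never give local identification, and the logarithmic factor cannot be dropped in general. For example, $d$ subpopulations in $\mathbb R^d$, each with a bounded number of PCs in general position, need $O(\log^3d)$ groups instead of $d$.

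We then consider estimation from $n$ sub-Gaussian observations, with $R\le M$ and groups of size at least $d+\log(nM)$. If a Euclidean version of $L$ is smaller than $R$ by a power of $\log(nM)$, the error is of order $M\sqrt{(d+\log(nM))/n}$. Approximately low-rank structure adds a term polynomial in $1/R$, and both terms are minimax up to logarithmic factors (Theorems 3 and 4). Under exact low rank and further gap and sample size conditions, eigenvalues are estimated with the same leading variance as by the minimax weights in a design of full rank (Theorem 5).

For $d=1$ the identification problem is the recovery of a sparse nonnegative vector. Donoho and Tanner [10] solved it for random projections in terms of neighborly polytopes, and Theorem 1 is a noncommutative counterpart of their result. The closest earlier work concerns fusion frames [6, 2], where small overlap also reduces the number of measurements, but the subspaces are known. Demixing theorems such as [17] put the summands in random relative orientations, whereas here they are only multiplied by scalars. Trigonometric weights are treated in [12], and generic rank-one summands in [9]. We know of no earlier result for arbitrary unknown subspaces.

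The proof of Theorem 1 expands a least squares dual certificate in a Neumann series, as in [8]. Its main step bounds the moments of this series by those of a scalar problem with about $L$ components. Comparison with a smaller random matrix is an idea of [3], and Lemma 1 is a variant of an estimate in [7]. Our change of coordinates goes back to [11, 4], and the use of fresh batches in the estimator to [13].

Section 2 describes the model. Section 3 collects the tools for the comparison, and Section 4 applies them to identification. Estimation is studied in Section 5 and confidence intervals in Section 6. Open questions are discussed in Section 7. The change of coordinates is constructed in the Appendix.

## 2 Mixtures with grouped concentrations

The sample consists of $R$ groups of $\nu$ observations, so $n=R\nu$. Group $r$ has a known concentration vector $\mathbf p_r=(p_r^1,\dots,p_r^M)^T$. Given these vectors, the observations are independent, and those of group $r$ have distribution $\sum_mp_r^mF_m$. The unknown distribution $F_m$ on $\mathbb R^d$ has zero mean and covariance matrix $\mathbf C_m$. So the covariance matrix of group $r$ is

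$$\mathbf S_r=\sum_{m=1}^Mp_r^m\mathbf C_m .$$

Unless stated otherwise, the $\mathbf p_r$ are independent and uniform on the simplex, and the $F_m$ do not depend on them. We may write $p_r^m=e_{rm}/\sum_{m'}e_{rm'}$ with independent standard exponential $e_{rm}$.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\xi\|_q=(\mathsf E\|\xi\|^q)^{1/q}$. The symbol $\preceq$ denotes the order of symmetric matrices, and $\Pi_V$ is the orthogonal projection on $V$. Positive constants $c,C$ are absolute unless stated otherwise and may change from line to line.

Let $\sigma^2$ be the smallest of all eigenvalues of $\mathbf C_1,\dots,\mathbf C_M$. Put $\Sigma_m=\mathbf C_m-\sigma^2I$, let $V_m$ be its range, and define $L$ by (1). Since $\dim(V\cap U)\le\operatorname{tr}(\Pi_V\Pi_U)$,

$$L\le\Big\|\sum_m\Pi_{V_m}\Big\|\le M .$$

If the $V_m$ are coordinate subspaces, $L$ is the largest number of them containing one coordinate axis.

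For $s$-dimensional subspaces in general position, $Ms/d\le L\le\lceil Ms/d\rceil$. The lower bound comes from $U=\mathbb R^d$. The upper bound holds for coordinate subspaces arranged cyclically, and it is a Zariski open condition when complex $U$ are allowed.

## 3 Comparison with the scalar case

**Lemma 1.** Let $\Pi_1,\dots,\Pi_M$ be orthogonal projections with $\sum_m\Pi_m\preceq KI$. Let $w(m_1,\dots,m_h)$ be a product, in a fixed order, of fixed contractions and of the factors $\Pi_{m_1},\dots,\Pi_{m_h}$, each occurring at least once. If $|a_i(m)|\le1$, then

$$\Big\|\sum_{m_1,\dots,m_h}a_1(m_1)\cdots a_h(m_h)\,w(m_1,\dots,m_h)\Big\|\le K^h .$$

**Proof.** Since $\Pi_m^2=\Pi_m$, we may assume that each index occurs at least twice. Read the product from right to left. Between the first and last occurrences of the $i$-th index, attach to it a tensor factor $\mathbb R^M$ with standard basis $u_1,\dots,u_M$.

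At the first occurrence apply $x\mapsto\sum_ma_i(m)\Pi_mx\otimes u_m$. At intermediate occurrences apply $\sum_m\Pi_m\otimes u_mu_m^T$. At the last one apply $x\otimes u_m\mapsto\Pi_mx$. These maps have norms at most $\sqrt K$, $1$ and $\sqrt K$. Their composition with the fixed contractions is the sum in question. □

Let $z_{rm}$ be independent Laplace variables with zero mean and unit variance. Put

$$\rho_{mm'}=\frac1b\sum_{r=1}^bz_{rm}z_{rm'}-1\{m=m'\},\tag{2}$$

and let $\rho^{[K]}$ be the $K\times K$ matrix with these entries.

**Lemma 2.** Let $(i_1,j_1),\dots,(i_h,j_h)$ be pairs of elements of a finite set $\mathcal I$. There are numbers $\omega_\pi\ge0$, indexed by the partitions $\pi$ of $\mathcal I$, such that for every map $m:\mathcal I\to\mathbb N$,

$$\mathsf E\prod_{l=1}^h\rho_{m(i_l)m(j_l)}=\sum_\pi\omega_\pi\,1\{m\text{ is constant on each block of }\pi\}.$$

**Proof.** Expand the product into averages of products of $h$ centered terms $zz'-\mathsf Ezz'$. By the moment-cumulant formula and inclusion-exclusion, each expectation is a sum of products of joint cumulants. The sum runs over the partitions of the $2h$ factors in which no block consists exactly of the two factors of one term.

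By independence, the joint cumulant of a block vanishes unless all its indices $r$ agree and all its indices $m$ agree. In that case it is a cumulant of the Laplace law. These cumulants are nonnegative, because $-\log(1-t^2/2)$ has nonnegative Taylor coefficients. Collecting the terms which impose the same equalities on $m$ proves the claim. □

**Lemma 3.** If $q\ge1$ and $b\ge K+q^2$, then $\|\rho^{[K]}\|_q\le C\sqrt{(K+q^2)/b}$.

**Proof.** By [1], the empirical second moment matrix of $b\ge k$ independent isotropic log-concave vectors in $\mathbb R^k$ is within $C\sqrt{k/b}$ of $I$ with probability at least $1-3e^{-c\sqrt k}$. For any $k\ge K$, apply this after adding coordinates, and also vectors if $k>b$. We get

$$\mathsf P\big\{\|\rho^{[K]}\|>C\big(\sqrt{k/b}+k/b\big)\big\}\le3e^{-c\sqrt k}.$$

Integration of this tail gives the result. □

## 4 Identification of covariance matrices

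Consider the system

$$\sum_{m=1}^Mp_r^m\Sigma'_m=\mathbf S_r-\sigma^2I\quad(r=1,\dots,R),\qquad\Sigma'_1,\dots,\Sigma'_M\succeq0,\tag{3}$$

and the following semidefinite program, which does not use $\sigma^2$:

$$\text{maximize }t\quad\text{subject to}\quad\sum_mp_r^m\mathbf C'_m=\mathbf S_r\ \text{ for all }r,\quad\mathbf C'_m\succeq tI\ \text{ for all }m.\tag{4}$$

**Theorem 1.** Let $0<\delta<1$ and $\ell=\log(4Md/\delta)$. Assume that

$$R\ge C\ell(L+\ell^2).$$

Then, with probability at least $1-\delta$, the following statements hold.

(a) The tuple $(\Sigma_m)$ is the only solution of (3). This remains true after any sufficiently small perturbation of the $\Sigma_m$ which preserves their ranks.

(b) The only solution of (4) is $t=\sigma^2$, $\mathbf C'_m=\mathbf C_m$.

**Proof.** If $(t,\mathbf C'_m)$ is feasible in (4) and $t\ge\sigma^2$, then the matrices $\mathbf C'_m-\sigma^2I$ solve (3). So (b) follows from (a).

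*Step 1. Notation.* Let $K=\lfloor L\rfloor+1$. Uniqueness in (3) is unaffected by a congruence $\Sigma\mapsto A\Sigma A^T$ with invertible $A$. By Lemma 5 we may therefore assume that the projections $\Pi_m=\Pi_{V_m}$ satisfy $\sum_m\Pi_m\preceq KI$.

Equip the symmetric matrices with the trace inner product. The map

$$\mathcal P_m(X)=\Pi_mX+X\Pi_m-\Pi_mX\Pi_m$$

is the orthogonal projection on $\mathbb T_m=\{X:(I-\Pi_m)X(I-\Pi_m)=0\}$. Since $\langle X,\mathcal P_mX\rangle\le2\operatorname{tr}(X\Pi_mX)$, the sum $\sum_m\mathcal P_m$ has norm at most $2K$.

Let $b=\lfloor R/3\rfloor$ and

$$z_{rm}=\frac{e_{2r-1,m}-e_{2r,m}}{\sqrt2}\quad(r\le b),\qquad\theta_m=\frac1b\sum_{r=2b+1}^{3b}e_{rm}.$$

The vectors $(z_{rm})_m$ and $(\theta_m)_m$ are linear combinations of the $\mathbf p_r$. The $z_{rm}$ are independent Laplace variables, independent of the $\theta_m$. Except on an event of probability $2Me^{-cb}\le e^{-\ell}$, all $\theta_m$ lie in $[1/2,2]$. We condition on such values.

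Define $\rho$ by (2) and put $\varepsilon=\|\rho^{[2K]}\|_{16\ell}$. By Lemma 3, the constant in the theorem can be chosen so that

$$48\sqrt\ell\,\varepsilon\le e^{-2}.\tag{5}$$

*Step 2. The linear operator.* Define a self-adjoint operator on $\bigoplus_m\mathbb T_m$ by

$$(\mathcal AB)_m=\mathcal P_m\sum_{m'}\rho_{mm'}B_{m'} .$$

For $q=\lceil\ell\rceil$,

$$\operatorname{tr}\mathcal A^{2q}=\sum_{m_1,\dots,m_{2q}}\rho_{m_1m_2}\cdots\rho_{m_{2q}m_1}\operatorname{tr}(\mathcal P_{m_1}\cdots\mathcal P_{m_{2q}}).$$

Apply Lemma 2, then Lemma 1 to each partition, and then Lemma 2 again with indices in $\{1,\dots,2K\}$. Writing $|\pi|$ for the number of blocks, we get

$$\mathsf E\operatorname{tr}\mathcal A^{2q}\le d^2\sum_\pi\omega_\pi(2K)^{|\pi|}=d^2\,\mathsf E\operatorname{tr}(\rho^{[2K]})^{2q}\le2Kd^2\varepsilon^{2q}.$$

By (5) and Markov's inequality, $\|\mathcal A\|\le1/2$ except on an event of probability $e^{-\ell}$. In that case put

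$$D=(\theta_m\Pi_m)_m,\qquad B=(I+\mathcal A)^{-1}D,\qquad W_m=\sum_{m'}\rho_{mm'}B_{m'}.$$

*Step 3. A bound for $W_m$.* The Neumann series gives $W_m=\sum_{j\ge1}(-1)^{j-1}W_m^{(j)}$, where

$$W_m^{(j)}=\sum_{m_1,\dots,m_j}\rho_{mm_1}\rho_{m_1m_2}\cdots\rho_{m_{j-1}m_j}\,\mathcal P_{m_1}\cdots\mathcal P_{m_{j-1}}(\theta_{m_j}\Pi_{m_j}).$$

Let $j\le j_0=\lceil6\ell\rceil$ and $q=\lceil\ell/j\rceil$. Then $2\ell\le2qj\le16\ell$ and $2q\le4\ell$.

Replace every $\mathcal P$ by its three terms. Then $\operatorname{tr}(W_m^{(j)})^{2q}$ becomes a signed sum of $3^{2q(j-1)}$ sums over $2qj$ indices. All of them contain the same product of entries of $\rho$. This product is multiplied by $2q$ factors $\theta$ and by the trace of a product of projections in which every summation index occurs.

Apply Lemma 2 to the set of summation indices together with the fixed index $m$. For a given partition, the block of $m$ contributes fixed factors, and Lemma 1 applies to the other $|\pi|-1$ blocks. Hence

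$$\mathsf E\operatorname{tr}(W_m^{(j)})^{2q}\le d\,3^{2qj}\sum_\pi\omega_\pi K^{|\pi|-1}=d\,3^{2qj}\,\mathsf E\big(u_1^T(\rho^{[K]})^j\mathbf 1\big)^{2q},\tag{6}$$

where $u_1=(1,0,\dots,0)^T$ and $\mathbf 1=(1,\dots,1)^T$ belong to $\mathbb R^K$.

The law of $\rho^{[K]}$ is invariant under conjugation by diagonal sign matrices. So $\mathbf 1$ may be replaced in (6) by a vector of independent random signs. By Khintchine's inequality, the last expectation is at most $(2q)^q\varepsilon^{2qj}$. Therefore

$$\mathsf P\{\|W_m^{(j)}\|>8^{-j}\}\le d\,(48\sqrt\ell\,\varepsilon)^{2qj}\le de^{-4\ell}.$$

The union of these events over $m$ and $j\le j_0$ has probability at most $e^{-\ell}$.

For the remaining terms, note that $\mathsf E\rho_{mm'}^2\le5/b\le1$. So $\sum_{m,m'}\rho_{mm'}^2\le M^2e^\ell$ except on an event of probability $e^{-\ell}$. The norm of $D$ in $\bigoplus_m\mathbb T_m$ is at most $2\sqrt{Md}$. By the Cauchy–Schwarz inequality,

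$$\sum_{j>j_0}\|W_m^{(j)}\|\le Me^{\ell/2}\cdot2\sqrt{Md}\sum_{j>j_0}2^{1-j}<\frac17 .$$

Thus, with probability at least $1-4e^{-\ell}\ge1-\delta$,

$$\|\mathcal A\|\le1/2\qquad\text{and}\qquad\|W_m\|\le2/7<\theta_m\ \text{ for all }m.\tag{7}$$

*Step 4. Uniqueness.* Put

$$Y_m=\theta_mI-B_m-W_m=\theta_mI-\frac1b\sum_{r\le b}z_{rm}\sum_{m'}z_{rm'}B_{m'}.$$

Then $\mathcal P_mY_m=(D-B-\mathcal AB)_m=0$, so

$$Y_m=(I-\Pi_m)(\theta_mI-W_m)(I-\Pi_m).$$

By (7), $Y_m$ is positive semidefinite with kernel $V_m$.

Let $(\Sigma'_m)$ solve (3), and let $H_m=\Sigma'_m-\Sigma_m$. Then $\sum_m\theta_mH_m=0$ and $\sum_mz_{rm}H_m=0$ for all $r\le b$. Consequently

$$0=\sum_m\langle Y_m,H_m\rangle=\sum_m\langle Y_m,\Sigma'_m\rangle .$$

All terms on the right are nonnegative, so the range of each $\Sigma'_m$ lies in $V_m$. Hence $H_m\in\mathbb T_m$. The equations $\sum_mz_{rm}H_m=0$ now give $(I+\mathcal A)H=0$, and so $H=0$.

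This step used only the invertibility of $I+\mathcal A$ and the strict inequalities $\|W_m\|<\theta_m$. Both persist under small changes of the subspaces which preserve their dimensions. This completes the proof of (a). □

**Theorem 2.** (a) Let $R<L$, and let the concentrations be arbitrary. Every neighborhood of $(\Sigma_m)$ contains two distinct positive semidefinite tuples which have the same ranks as $(\Sigma_m)$ and give the same matrices $\mathbf S_r$. If $\sigma^2>0$, the two tuples can be realized by mixtures with the same distribution of the data.

(b) Let $M\ge C$, and let $L_0\le M^{1/4}$ of the subspaces $V_m$ contain a common nonzero vector. If $R\le cL_0\log M$, then (3) has more than one solution with probability at least $1/2$.

**Proof.** (a) Let $U$ attain the maximum in (1), and put $h=\dim U$, $s_m=\dim(V_m\cap U)$. Write $\Sigma_m=A_mA_m^T$, where $A_m$ has full column rank and its first $s_m$ columns span $V_m\cap U$. This splits $\Sigma_m$ into a part $\Sigma_m^0$ with range $V_m\cap U$ and a part whose range meets $U$ trivially.

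Vary $\Sigma_m^0$ among the positive semidefinite matrices of rank $s_m$ on $U$. The rank of $\Sigma_m$ is preserved, and the number of parameters is

$$\sum_m\Big(s_mh-\frac{s_m(s_m-1)}2\Big)\ge\frac{h+1}2\sum_ms_m=L\,\frac{h(h+1)}2 .$$

The tuple $(\mathbf S_r)$ varies in an affine space of the smaller dimension $Rh(h+1)/2$. By the Borsuk–Ulam theorem, the parametrization is not injective on any ball.

For a symmetric $H$, let $g_H$ be the function which vanishes outside the unit ball, is a polynomial of degree at most two on it, and has moments $0$, $0$, $H$ of orders zero, one and two. It depends linearly on $H$. If $\sigma^2>0$ and $H_m$ is small, adding $g_{H_m}$ to the density of $N(0,\mathbf C_m)$ gives a centered density with covariance $\mathbf C_m+H_m$. The density of group $r$ then depends on the $H_m$ only through $\sum_mp_r^mH_m$.

(b) Let $u\in V_m$ for $m\le L_0$. Put $\mathbf e^m=(e_{1m},\dots,e_{Rm})^T$ and $y=L_0^{-1}\sum_{m\le L_0}\mathbf e^m$. Let $\mu$ be the law of $\mathbf e^m$, and let $\mu_y$ be the product of exponential laws with means $y_r$. The Kullback–Leibler divergence of $\mu_y$ from $\mu$ is $\varkappa=\sum_r(y_r-1-\log y_r)$, and $\mathsf E\varkappa\le R/L_0$. So $\varkappa\le4c\log M$ with probability at least $3/4$.

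A half-space containing the mean of a log-concave law has probability at least $1/e$ [15]. Hence every closed half-space $\mathcal H\ni y$ satisfies $\varkappa\ge e^{-1}\log(1/\mu(\mathcal H))-\log2$. For small $c$ and large $M$, this gives $\mu(\mathcal H)\ge M^{-1/4}$.

By the $\epsilon$-net theorem [5], $C(R+1)\epsilon^{-1}\log(C/\epsilon)$ independent points with law $\mu$ meet all half-spaces of measure at least $\epsilon$, with probability at least $3/4$. For $\epsilon=M^{-1/4}$ and large $M$, the points $\mathbf e^m$, $m>L_0$, are enough. So, with probability at least $1/2$, $y$ is a convex combination $\sum_{m>L_0}a_m\mathbf e^m$.

Subtract $tuu^T/L_0$ from $\Sigma_m$ for $m\le L_0$, and add $ta_muu^T$ to the other matrices. For small $t>0$ this is a second solution of (3). □

**Remark.** Take $\Sigma_m=uu^T$ for $m\le L$, and let the other matrices be zero. If $\log^2M\le L\le M^{1/4}$, $d\le M$ and $\delta$ is fixed, then Theorems 1 and 2(b) match up to a constant factor.

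## 5 Estimation of principal components

We now allow an arbitrary unknown common part and approximately low-rank differences. From here on,

$$\ell=\log(nM),\qquad\eta=M\sqrt{(d+\ell)/n}.$$

For a symmetric matrix $\Psi$ with $\|\Psi\|\le1$, put $\Delta_m=\mathbf C_m-\Psi$ and

$$\Lambda(\tau)=\Big\|\sum_m\min(I,\Delta_m^2/\tau^2)\Big\|,$$

where the minimum is applied to the eigenvalues. By $\Lambda(0)$ we mean the norm of the sum of the projections on the ranges of the $\Delta_m$. For independent uniformly distributed ranges of dimension $s$, the matrix Chernoff bound [20] gives $\Lambda(0)\le C(Ms/d+\ell)$ with high probability.

Let $\hat{\mathbf S}_r$ be the average of $\mathbf X\mathbf X^T$ over group $r$. Pair the groups and put

$$\zeta_{rm}=a(p_{2r-1}^m-p_{2r}^m),\qquad\mathbf D_r=a(\hat{\mathbf S}_{2r-1}-\hat{\mathbf S}_{2r}),\qquad a^2=M(M+1)/2 .$$

Then $\mathsf E\zeta_{rm}\zeta_{rm'}=1\{m=m'\}-1/M$. Moreover, $\mathbf D_r=\sum_m\zeta_{rm}\Delta_m+N_r$, where $N_r$ is centered given the concentrations.

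For current estimates $\hat\Delta_m$ and a batch of $b$ pairs, define the *corrected estimates*

$$Z_m=\hat\Delta_m+\frac1b\sum_r\zeta_{rm}\Big(\mathbf D_r-\sum_{m'}\zeta_{rm'}\hat\Delta_{m'}\Big).\tag{8}$$

The estimator has one parameter $K$. Start from $\hat\Delta_m=0$ and repeat the following two operations $T=\lceil\log_2n\rceil$ times. Each operation uses a fresh batch of $\lfloor R/(8T)\rfloor$ pairs.

1. Compute $Z_m$ by (8). Choose $Q_1,\dots,Q_M$ minimizing $\max_m\|(I-Q_m)Z_m\|$ subject to $0\preceq Q_m\preceq I$ and $\sum_mQ_m\preceq KI$.
2. Compute $Z'_m$ by (8), and replace $\hat\Delta_m$ by $Z'_m-(I-Q_m)Z'_m(I-Q_m)$.

Finally, compute $Z_m$ from $\lfloor R/4\rfloor$ fresh pairs and put

$$\hat{\mathbf C}_m=Z_m+\frac1R\sum_{r=1}^R\Big(\hat{\mathbf S}_r-\sum_{m'}p_r^{m'}Z_{m'}\Big).$$

The only optimization involved is a semidefinite program of polynomial size.

**Theorem 3.** Assume the following.

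(i) $\int\exp((u^Tx)^2)F_m(dx)\le2$ for all $m$ and all unit vectors $u$.

(ii) $R\le M$ and $\nu\ge d+\ell$.

(iii) $1\le K\le cR/\ell^9$.

(iv) $\Lambda(\tau)\le K$ for some $\Psi$ with $\|\Psi\|\le1$ and some $\tau\ge0$.

Then, with probability at least $1-1/n$,

$$\max_m\|\hat{\mathbf C}_m-\mathbf C_m\|\le C(\eta+\tau).$$

The estimator uses neither $\Psi$ nor $\tau$. By Weyl's inequality, the same bound holds for all eigenvalues. By the Davis–Kahan theorem [21], it holds for a PC direction, up to sign, after division by the spectral gap.

For a tuple of matrices put $\|(A_m)\|_{\rm row}=\|\sum_mA_mA_m^T\|^{1/2}$. This is the norm of the block row $[A_1,\dots,A_M]$, so

$$\|(A_mX_m)\|_{\rm row}\le\|(A_m)\|_{\rm row}\max_m\|X_m\|.\tag{9}$$

**Lemma 4.** Assume (i) and (ii). Fix the errors $E_m=\hat\Delta_m-\Delta_m$ and matrices $Q_m$ with $\|(Q_m)\|_{\rm row}\le\sqrt K$. With probability at least $1-n^{-2}$, the errors $W_m=Z_m-\Delta_m$ in (8) satisfy

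$$\max_m\|W_m\|\le\omega,\qquad\|(W_mQ_m)\|_{\rm row}\le\sqrt K\,\omega,$$

where $\omega=C\ell^{3/2}b^{-1/2}\big(\ell\|(E_m)\|_{\rm row}+\eta\sqrt R\big)$. If the terms $N_r$ are omitted, the term with $\eta$ can be omitted.

**Proof.** Let $G_r=\sum_m\zeta_{rm}E_m$, $\xi_r=N_r-G_r$ and $\bar E=M^{-1}\sum_mE_m$. Then

$$W_m=\bar E+\frac1b\sum_r(\zeta_{rm}\xi_r-\mathsf E\zeta_{rm}\xi_r),\qquad\|\bar E\|\le M^{-1/2}\|(E_m)\|_{\rm row}.\tag{10}$$

We use the matrix Khintchine inequality [20]. For $d_1\times d_2$ matrices $A_i$, independent standard normal or sign variables $g_i$, and $q\ge\max(2,\log(d_1+d_2))$,

$$\Big\|\sum_ig_iA_i\Big\|_q\le C\sqrt q\,\max\big(\|(A_i)\|_{\rm row},\|(A_i^T)\|_{\rm row}\big).$$

By symmetrization, independent centered random matrices $X_i$ of this size satisfy

$$\Big\|\sum_iX_i\Big\|_q\le C\sqrt q\Big(\sum_i\|X_i\|_q^2\Big)^{1/2}.\tag{11}$$

Take $q=3\ell$. We have $\mathsf E[e_{rm}\mid\mathbf p_r]=Mp_r^m$ and $a\le M$. By Jensen's inequality, moments of seminorms of $(\zeta_{rm})_m$ are therefore bounded by those of $(e_{2r-1,m}-e_{2r,m})_m$. The latter has the law of $(\sqrt{2e_m}\,g_m)_m$ with independent standard exponential $e_m$ and normal $g_m$. It follows that

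$$\big\|\max_m|\zeta_{rm}|\big\|_{2q}\le C\ell,\qquad\|G_r\|_{2q}\le C\ell\|(E_m)\|_{\rm row}.$$

The distribution of each group satisfies (i). So the sub-Gaussian sample covariance bound [21] gives $\|N_r\|_{2q}\le CM\sqrt{(d+\ell)/\nu}=C\eta\sqrt R$.

The block row $(\zeta_{rm}\xi_rQ_m)_m$ has norm at most $\sqrt K\|\xi_r\|\max_m|\zeta_{rm}|$. Apply (11) to each sum in (10) and to the sum of these centered block rows. Markov's inequality and a union bound finish the proof. The term $\bar E$ is absorbed because $b\le M$. □

**Proof of Theorem 3.** Let $\Pi_m$ be the spectral projection of $\Delta_m$ for the eigenvalues exceeding $\tau$ in absolute value. By (iv),

$$\sum_m\Pi_m\preceq KI,\qquad\|((I-\Pi_m)\Delta_m)\|_{\rm row}\le\tau\sqrt K .$$

Consider one iteration, and let $x=K^{-1/2}\|(E_m)\|_{\rm row}$ at its beginning. Apply Lemma 4 to both batches, conditionally on the past. Since $b\ge cR/\ell$, assumption (iii) allows us to take $\omega=x/14+C\ell^2\eta$.

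The $\Pi_m$ are feasible in the first operation, so

$$\|(I-Q_m)\Delta_m\|\le\tau+2\omega .\tag{12}$$

With $W'_m=Z'_m-\Delta_m$, the new error is

$$Q_mW'_m+(I-Q_m)W'_mQ_m-B_m,\qquad B_m=(I-Q_m)\Delta_m(I-Q_m).\tag{13}$$

By Lemma 4 and (9), the first two terms together have row norm at most $3\sqrt K\omega$. Next,

$$B_m=\Pi_m\Delta_m(I-Q_m)+(I-\Pi_m)\Delta_m(I-Q_m)-Q_m\Delta_m(I-Q_m).$$

By (9) and (12), its row norm is at most $\sqrt K(3\tau+4\omega)$. So the new value of $x$ is at most

$$3\tau+7\omega\le x/2+3\tau+C\ell^2\eta .$$

Initially $x\le2\sqrt M$. Hence $x\le C(\tau+\ell^2\eta)$ both before and after the last iteration.

In the final correction $b\ge R/5$. The part of $W_m$ not involving the $N_r$ is at most

$$C\ell^{5/2}\sqrt{K/R}\,(\tau+\ell^2\eta)\le C(\tau+\eta),$$

by Lemma 4 and (iii).

For the other part, (11) gives $\sum_r\zeta_{rm}^2\le Cb$ for all $m$, since $b\ge\ell^5$. Given the concentrations, apply Bernstein's inequality to the quadratic forms on a $1/4$-net of the unit sphere. As $\nu\ge d+\ell$, we get

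$$\Big\|\frac1b\sum_r\zeta_{rm}N_r\Big\|\le\frac{CM}b\Big(\frac{d+\ell}\nu\sum_r\zeta_{rm}^2\Big)^{1/2}\le C\eta .$$

In the same way, $\|R^{-1}\sum_r(\hat{\mathbf S}_r-\mathbf S_r)\|\le C\sqrt{(d+\ell)/n}$. The error of $\hat{\mathbf C}_m$ is at most this quantity plus $2\max_{m'}\|W_{m'}\|$.

We have used at most $2T+4$ events, each failing with probability at most $n^{-2}$. □

For $0<\alpha\le2$ and $\gamma\ge1$, let $\mathcal F(\alpha,\gamma)$ be the class of mixtures satisfying (i) for which $\|\sum_m|\Delta_m|^\alpha\|\le\gamma$ with some $\|\Psi\|\le1$. On this class $\Lambda(\tau)\le\gamma\tau^{-\alpha}$. Under (ii) and $R\ge C\ell^9$, Theorem 3 with $K=cR/\ell^9$ gives the error

$$C\Big(M\sqrt{(d+\ell)/n}+(C\gamma\ell^9/R)^{1/\alpha}\Big).$$

Both terms are necessary up to logarithmic factors.

**Theorem 4.** Let $2R\le M$ and $d\ge C$. For any estimators $\tilde{\mathbf C}_m$ there is a mixture in $\mathcal F(\alpha,\gamma)$ for which, with probability at least $1/4$,

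$$\max_m\|\tilde{\mathbf C}_m-\mathbf C_m\|\ge c_\alpha\Big(\min\{1,M\sqrt{d/n}\}+\min\{\ell^{-1/2},(\gamma/R)^{1/\alpha}\}\Big).$$

Here $c_\alpha>0$ depends only on $\alpha$.

**Proof.** It suffices to treat the two terms separately. Let $F_0=N(0,I/8)$ and $\Psi=I/8$.

First take $F_1=N(0,(I+tvv^T)/8)$, with $|v|=1$ and $t\le1/2$, and $F_m=F_0$ for $m>1$. Then $\chi^2(F_1\|F_0)\le t^2$. The Kullback–Leibler divergence of the sample from one with all components equal to $F_0$ is at most $nt^2\,\mathsf E(p_1^1)^2\le2nt^2/M^2$. There are $e^{cd}$ directions with pairwise distances $\|vv^T-v'v'^T\|\ge1/2$. Fano's inequality with $t=c\min\{1,M\sqrt{d/n}\}$ gives the first term.

Now let $g(x)$ be the sign of $|x^1|$ minus its median under $F_0$. Take $dF_m=(1+a_mg)\,dF_0$. If $|a_m|\le1/2$, then (i) holds and $\Delta_m=c\,a_mu_1u_1^T$, where $u_1$ is the first coordinate vector. The law of the data depends on $(a_m)$ only through the $R$ sums $\sum_mp_r^ma_m$.

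Let $a_1,\dots,a_{2R}$ be independent $N(0,t^2)$, and let the other $a_m$ vanish. Take $t=c_\alpha\min\{\ell^{-1/2},(\gamma/R)^{1/\alpha}\}$. Then the mixture is well defined and belongs to the class with probability at least $0.9$. Otherwise, generate the data from the same sums truncated to $[-1/2,1/2]$.

Given the concentrations and the $R$ sums, the vector $(a_m)$ is normal, and its covariance matrix has trace at least $Rt^2$. So some coordinate has conditional variance at least $t^2/2$. Any estimator of it errs by at least $0.4t$ with probability at least $1/2$. This gives the second term. □

## 6 Confidence intervals for eigenvalues

In this section $n\to\infty$, and all parameters may depend on $n$. Let $\lambda$ be the $i$-th eigenvalue of $\mathbf C_k$, and let $\mathbf v$ be its unit eigenvector. Let $\varsigma^2$ be the variance of $(\mathbf v^T\mathbf X)^2$ under $M^{-1}\sum_mF_m$.

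Split the groups into three parts, the first two of size $R_1=\lfloor R/\ell\rfloor$.

Apply the estimator of Section 5 to the first part. Keep its last matrices $Q_m$ and the $i$-th unit eigenvector $\hat{\mathbf v}$ of $\hat{\mathbf C}_k$.

On the second part, restart from $\hat\Delta_m=0$. Perform only the second operation, with these fixed $Q_m$, on $T$ fresh batches of $\lfloor R_1/(2T)\rfloor$ pairs.

For the $b'$ groups of the third part put

$$y_r=\hat{\mathbf v}^T\Big(\hat{\mathbf S}_r-\sum_mp_r^m\hat\Delta_m\Big)\hat{\mathbf v},\qquad w_r=M\big((M+1)p_r^k-1\big).$$

With bars denoting averages over this part, define

$$\hat\lambda=\hat{\mathbf v}^T\hat\Delta_k\hat{\mathbf v}+\bar y+\frac1{b'}\sum_rw_r(y_r-\bar y).$$

Let $\hat\varsigma^2$ be the sample variance of $(\hat{\mathbf v}^T\mathbf X)^2$ in the third part.

**Theorem 5.** Assume the following.

(i) Assumption (i) of Theorem 3 holds, $R\le M$, and $n\ge M^3(d+\ell)^2$.

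(ii) For some $\|\Psi\|\le1$ we have $\Lambda(0)\le K$, where $1\le K=o(R/\ell^{10})$, and the nonzero eigenvalues of the $\Delta_m$ are bounded away from zero.

(iii) Both $\varsigma$ and the distance from $\lambda$ to the other eigenvalues of $\mathbf C_k$ are bounded away from zero.

Then

$$\frac{\sqrt n\,(\hat\lambda-\lambda)}{M\hat\varsigma}\xrightarrow{\rm W}N(0,1).$$

**Proof.** Constants here may depend on the lower bounds in (ii) and (iii). By Theorem 3 and (12), with probability tending to one,

$$|\hat{\mathbf v}-\mathbf v|\le C\ell^{1/2}\eta,\qquad\|(I-Q_m)\Delta_m\|\le C\ell^{5/2}\eta,$$

for a suitable sign of $\mathbf v$. Condition on such an outcome of the first part.

Since $\Delta_m=\Delta_m\Delta_m^+\Delta_m$, with the Moore–Penrose inverse, the matrices in (13) satisfy $\|B_m\|\le C\ell^5\eta^2$. Also, by (i) and (ii),

$$|\hat{\mathbf v}^T\mathbf C_k\hat{\mathbf v}-\lambda|\le C\ell\eta^2=o(M/\sqrt n).$$

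For the errors during the second part, put

$$s^2=\sup_{|x|=|y|=1}\mathsf E\sum_m(x^TE_my)^2 .$$

By (10), Hölder's inequality and the comparison with Laplace variables in Lemma 4,

$$\mathsf E(x^TW'_my)^2\le\frac Cb\Big(s^2+\frac{M^2}\nu\Big)|x|^2|y|^2 .$$

For unit $x$ we have $\sum_m|Q_mx|^2\le K$. So (13) shows that the new value of $s$ is at most

$$C\sqrt{K/b}\,(s+M/\sqrt\nu)+C\sqrt M\ell^5\eta^2 .$$

Here $b\ge cR/\ell^2$, so $K/b\to0$. Initially $s\le2\sqrt M$. After $T$ steps,

$$\frac s{\sqrt R}\le C\ell\sqrt{\frac KR}\,\frac M{\sqrt n}+C\sqrt{\frac MR}\,\ell^5\eta^2=o\Big(\frac M{\sqrt n}\Big).\tag{14}$$

Put $\epsilon_m=\hat{\mathbf v}^T(\Delta_m-\hat\Delta_m)\hat{\mathbf v}$, so that $\mathsf E|\epsilon|^2\le s^2$. Let

$$g_r=\sum_m(p_r^m-1/M)\epsilon_m,\qquad\xi_r=\hat{\mathbf v}^T(\hat{\mathbf S}_r-\mathbf S_r)\hat{\mathbf v}.$$

Given the first two parts, $\mathsf Ew_r=1$, $\mathsf Ew_r^2=M^2$, and $\mathsf Ew_rg_r=\epsilon_k-M^{-1}\sum_m\epsilon_m$. Direct calculation gives

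$$\hat\lambda-\hat{\mathbf v}^T\mathbf C_k\hat{\mathbf v}=\frac1{b'}\sum_rw_r\xi_r+\frac1{b'}\sum_r(w_rg_r-\mathsf Ew_rg_r)+(1-\bar w)(\bar g+\bar\xi).$$

We have $\|w_r\|_4\le CM$ and $\|g_r\|_4\le C|\epsilon|/M$. The last two terms are therefore $O_P(s/\sqrt R+M/\sqrt{Rn})$, which is $o_P(M/\sqrt n)$ by (14).

The summands $w_r\xi_r$ are independent, identically distributed and centered, with fourth moments at most $CM^4/\nu^2$. The second and fourth moments of $\hat{\mathbf v}^T\mathbf X$ in group $r$ differ from those under $M^{-1}\sum_mF_m$ by $O(M^{-1/2})$ in $L^4$. Hence

$$\operatorname{Var}(w_r\xi_r)=M^2(\varsigma^2+o(1))/\nu,$$

and, by Chebyshev's inequality, $\hat\varsigma-\varsigma\to0$ in probability. Since $b'\nu\sim n$ and $b'\to\infty$, Lyapunov's theorem completes the proof. □

So, under these assumptions, $\hat\lambda\pm x_{\beta/2}M\hat\varsigma/\sqrt n$ is a confidence interval of asymptotic level $1-\beta$, where $x_{\beta/2}$ is the upper standard normal quantile.

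The numbers $w_r$ are the minimax weights of [18], up to normalization, with the Gram matrix replaced by its expectation. The variance calculation above shows that those weights also have leading variance $M^2\varsigma^2/n$ for large $M$, when every observation has its own concentration vector. Thus the singularity of the Gram matrix does not lengthen the interval to first order.

## 7 Discussion

For centered components and random concentrations, the number of groups needed to identify the PCs is the overlap number $L$, up to logarithms. Approximately low-rank differences lead to nonparametric rates in $R$. Several questions remain.

1. The logarithmic factor in Theorem 1 is necessary when subspaces share a direction. We do not know whether it can be removed for subspaces in general position, and we have not found a sharp threshold.

2. The powers of $\ell$ in Sections 5 and 6 are not optimized, and no simulations were performed. These results describe rates and are not guidance for moderate samples. Unlike Theorem 1, they use a Euclidean overlap, which can be much larger than $L$.

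3. If the means are not zero, the results apply to the matrices of second moments. Joint estimation of means and covariances, and concentrations with dependent or nonuniform structure, require further work.

## A Appendix

The following form of the scaling theorems of [11, 4] was used in Theorem 1.

**Lemma 5.** For every $K>L$ there is an invertible matrix $A$ such that $\sum_m\Pi_{AV_m}\preceq KI$.

**Proof.** Discard the zero subspaces, and let the columns of $\mathbf V_m$ be an orthonormal basis of $V_m$. For positive definite $B$ put

$$f(B)=\sum_m\log\det(\mathbf V_m^TB\mathbf V_m)-K\log\det B+\operatorname{tr}B .$$

At a minimum point,

$$\sum_m\mathbf V_m(\mathbf V_m^TB\mathbf V_m)^{-1}\mathbf V_m^T+I=KB^{-1}.$$

Multiplying on both sides by $A=B^{1/2}$ gives $\sum_m\Pi_{AV_m}+B=KI$. So it remains to show that the minimum is attained.

Take a sequence of matrices $B$ leaving every compact subset of the positive definite cone. Let $\beta_1\le\dots\le\beta_d$ be their eigenvalues. After passing to a subsequence, the corresponding orthonormal eigenvectors converge to $u_1,\dots,u_d$. Put $U_j=\operatorname{span}(u_1,\dots,u_j)$, and let $J_m$ be the set of $j$ at which $\dim(V_m\cap U_j)$ increases.

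The space $V_m$ has a basis consisting of one vector from $U_j\setminus U_{j-1}$ for each $j\in J_m$. So the minor of $\mathbf V_m$ with rows $J_m$, in the basis $(u_j)$, is nonzero. By the Cauchy–Binet formula, eventually

$$\det(\mathbf V_m^TB\mathbf V_m)\ge c'\prod_{j\in J_m}\beta_j$$

for some $c'>0$ depending on the subsequence.

Let $a_j$ be the number of $m$ with $j\in J_m$. By (1), $a_1+\dots+a_j\le Lj$. Summation by parts gives $\sum_j(a_j-L)\log(\beta_j/\beta_d)\ge0$. Therefore

$$f(B)\ge(K-L)\sum_j\log\frac{\beta_d}{\beta_j}-\Big(Kd-\sum_ja_j\Big)\log\beta_d+\beta_d-\text{const}.$$

Since $K>L$ and $Kd>\sum_ja_j$, the right-hand side tends to infinity. Hence the sublevel sets of $f$ are compact. □

## References

[1] Adamczak, R., Litvak, A.E., Pajor, A., Tomczak-Jaegermann, N.: Sharp bounds on the rate of convergence of the empirical covariance matrix. C. R. Math. Acad. Sci. Paris **349**, 195–200 (2011)

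[2] Ayaz, U., Dirksen, S., Rauhut, H.: Uniform recovery of fusion frame structured sparse signals. Appl. Comput. Harmon. Anal. **41**, 341–361 (2016)

[3] Bandeira, A.S., van Handel, R.: Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. **44**, 2479–2506 (2016)

[4] Bennett, J., Carbery, A., Christ, M., Tao, T.: The Brascamp–Lieb inequalities: finiteness, structure and extremals. Geom. Funct. Anal. **17**, 1343–1415 (2008)

[5] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36**, 929–965 (1989)

[6] Boufounos, P., Kutyniok, G., Rauhut, H.: Sparse recovery from combined fusion frame measurements. IEEE Trans. Inf. Theory **57**, 3864–3876 (2011)

[7] Buchholz, A.: Operator Khintchine inequality in non-commutative probability. Math. Ann. **319**, 1–16 (2001)

[8] Candès, E.J., Tao, T.: The power of convex relaxation: near-optimal matrix completion. IEEE Trans. Inf. Theory **56**, 2053–2080 (2010)

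[9] De Lathauwer, L., Castaing, J.: Blind identification of underdetermined mixtures by simultaneous matrix diagonalization. IEEE Trans. Signal Process. **56**, 1096–1105 (2008)

[10] Donoho, D.L., Tanner, J.: Neighborliness of randomly projected simplices in high dimensions. Proc. Natl. Acad. Sci. USA **102**, 9452–9457 (2005)

[11] Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)

[12] Georgiou, T.T.: The Carathéodory–Fejér–Pisarenko decomposition and its multivariable counterpart. IEEE Trans. Autom. Control **52**, 212–228 (2007)

[13] Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory **57**, 1548–1566 (2011)

[14] Kanamori, T., Hirose, Y., Yamamoto, S.: Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914 (2026)

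[15] Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30**, 307–358 (2007)

[16] Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations with application to DNA microarray data analysis. J. Nonparametr. Stat. **24**(1), 201–215 (2012)

[17] McCoy, M.B., Tropp, J.A.: Sharp recovery bounds for convex demixing, with applications. Found. Comput. Math. **14**, 503–567 (2014)

[18] Sugakova, O., Maiboroda, R.: Principal components analysis for mixtures with varying concentrations. Mod. Stoch. Theory Appl. **8**(4), 509–523 (2021)

[19] Tipping, M.E., Bishop, C.M.: Mixtures of probabilistic principal component analyzers. Neural Comput. **11**, 443–482 (1999)

[20] Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8**, 1–230 (2015)

[21] Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
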